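# Statistical Query Learning of Projection-Closed Classes: From Query Complexity to Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Kanade (2012) constructed a concept class that is learnable over the uniform distribution from polynomially many statistical queries (SQs), but has no polynomial-time SQ learner, even for constant error, unless $\mathsf{RP}=\mathsf{NP}$. Their class is artificial. We ask whether some property shared by the familiar concept classes rules out such a barrier.

We show that closure under *projections*, that is, under substituting literals for variables, is such a property. If a projection-closed class has query complexity $B(\epsilon)n^c$ over the uniform distribution, then it is SQ learnable in time $F(\epsilon)n^{O(c)}$. The theorem is unconditional, and the algorithm needs neither an $\mathsf{NP}$ oracle nor a description of the class.

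We also prove a dichotomy: a projection-closed class is either uniformly noise stable or has query complexity $2^{\Omega(n)}$ for some constant error. Finally, we show that the barrier survives if variables may be permuted and negated but not identified.

**Keywords:** statistical query learning, computational upper bounds, projections, noise stability

## 1. Introduction

In the statistical query (SQ) model of Kearns (1998), a learner chooses bounded functions of a labeled example and is told their expectations up to a tolerance $\tau$. A learning problem in this model has two costs. Its *query complexity* accounts only for the number and the tolerance of the queries. Its *computational complexity* also accounts for the time needed to choose and evaluate them.

**Query complexity and running time:** For weak learning over a fixed distribution, the two costs are polynomially related if the learner may be non-uniform (Blum et al., 1994). Feldman and Kanade (2012) separated them for strong learning over the uniform distribution, assuming $\mathsf{RP}\neq\mathsf{NP}$. Each of their concepts displays a formula on one half of the domain and hides a satisfying assignment in a parity on the other half. Building on Szörényi (2009), they also proved that an $\mathsf{NP}$ oracle closes the gap for every class recognizable in polynomial time. They observed that, for the commonly studied classes they knew, query complexity does bound the time needed to learn. For strong learning, their results leave this observation unexplained.

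**Closure under projections:** A projection of a function is obtained by replacing each variable by a literal, with repetitions allowed. Most familiar classes are closed under this operation. Examples are halfspaces, decision lists, parities, degree-$d$ polynomial threshold functions, and Boolean combinations of $m$ such threshold functions. So are DNF formulas, decision trees and threshold circuits of any given size. The class of Feldman and Kanade is not closed. This suggests our question: *can a projection-closed class have a purely computational barrier to SQ learning?*

### 1.1. Overview of Our Results

All our results concern the uniform distribution on $\{-1,1\}^n$. We show that, in the dependence on $n$, the answer is no.

**Lower bounds:** In Theorem 1 and Corollary 2 we show that a projection-closed class has exponential query complexity unless all its members are close to polynomials of bounded degree. In the latter case the low-degree algorithm learns the class in time $n^{d(\epsilon)}$ (Linial et al., 1993; Klivans et al., 2004). This still permits a large gap. For halfspaces, for example, $d(\epsilon)$ is unbounded although the query complexity has a fixed exponent.

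In Theorem 3 we show that identification of variables is essential. The barrier of Feldman and Kanade can be placed inside a class that is closed under all other projections.

**Upper bounds:** Our main result, Theorem 4, turns query complexity $B(\epsilon)n^c$ into running time $F(\epsilon)n^{O(c)}$. The constant in the exponent is absolute. Thus a single algorithm attains the information-theoretically optimal exponent, up to a constant factor, for every projection-closed class. The class need not be recognizable, or even efficiently evaluatable. The function $F$ is not polynomial (see Remark 8).

The idea is to project the target $f$ at random onto a constant number $k$ of variables. The projection belongs to the class, so it can be learned by the unbounded learner for dimension $k$, which is an object of constant size. However, statistical queries to $f$ cannot see a single projection, since it involves at most $2^k$ of the $2^n$ points. We therefore run the small learner on all projections at once. For each of its queries we construct a circuit that maps a projection to the answer. The main step (Lemmas 5 and 6) does this with $n^{O(c)}$ queries, in such a way that the new circuit calls the previous one a number of times independent of $n$. This keeps the exponent from growing with the number of queries simulated.

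**Related work:** Matching query bounds and algorithms are known for several families with a low-dimensional structure. These include juntas (Abbe et al., 2023; Joshi et al., 2024) and multi-index models over rotation-invariant distributions (Diakonikolas et al., 2025; Damian et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026). Those algorithms recover the relevant coordinates or subspace. Without such a subspace much less is known. Even for intersections of two quadratic threshold functions over the Gaussian distribution, an exponent independent of $\epsilon$ was obtained only recently (Diakonikolas et al., 2026). Theorem 4 does not imply these results. To our knowledge, it is the first result of this kind that assumes nothing about the form of the concepts.

Random signed identification of variables is the device behind the theorem of Peres (2004). O'Donnell (2014, Section 5.5) presents it for the same closure property that we use. Random partitions of the variables are also standard when membership queries are available (Fischer et al., 2004). Uniform noise stability was introduced by Benjamini et al. (1999), and Mossel and Neeman (2016) relate it to the correlations of random restrictions. The iteration in Lemma 5 is in the spirit of quasi-compactness arguments for transfer operators (Hennion, 1993). The fitting loop in Lemma 6 is least-squares boosting (Friedman, 2001).

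**Organization:** Sections 2 and 3 fix the notation and the model. Section 4 states the lower bounds, which are proved in Appendix A. Section 5 proves the main theorem.

## 2. Notation and Preliminaries

### 2.1. Notation

Let $X_n=\{-1,1\}^n$ with the uniform distribution, and let $x\odot e$ be the coordinatewise product. For real functions on a probability space, $\langle u,v\rangle=\mathbb E[uv]$ and $\|u\|^2=\langle u,u\rangle$. A concept class is a union $C=\bigcup_n C_n$, where $C_n$ consists of functions $X_n\to\{-1,1\}$.

**Definition 1 (Projection-Closed Class)** *A projection $\phi:X_k\to X_n$ is specified by a map $\pi:[n]\to[k]$ and signs $\sigma\in X_n$, through $\phi(y)_i=\sigma_i y_{\pi(i)}$. A class $C$ is projection-closed if $f\circ\phi\in C_k$ for all $n,k$, all $f\in C_n$ and all such $\phi$.*

Unless stated otherwise, a random projection has independent uniform $\pi$ and $\sigma$. In that case $\phi(y)$ is uniform for every $y$.

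### 2.2. Fourier Analysis

We write $\chi_S(x)=\prod_{i\in S}x_i$, $\hat u(S)=\langle u,\chi_S\rangle$ and $W^{>d}(u)=\sum_{|S|>d}\hat u(S)^2$. A class is *uniformly noise stable* if for every $\alpha>0$ there is a $d$ such that $W^{>d}(f)\le\alpha$ for all its members $f$.

The noise operator is $N_\nu u(x)=\mathbb E[u(x\odot e)]$, where the $e_i$ are independent signs of mean $1-\nu$. Equivalently, each coordinate of $x$ is resampled with probability $\nu$. This operator multiplies $\hat u(S)$ by $(1-\nu)^{|S|}$.

A *signed restriction* is a map $\Lambda:X_n\to X_n$ with a set $I$ of *live* coordinates. For $i\in I$ it sets $\Lambda(x)_i=\pm x_i$ with a fixed sign, and for $i\notin I$ it sets $\Lambda(x)_i$ to a constant. If $I$ and the signs are fixed and the constants are independent and uniform, then orthogonality of parities gives

$$\mathbb E\big[\widehat{u\circ\Lambda}(S)^2\big]=\sum_{T:\,T\cap I=S}\hat u(T)^2. \tag{1}$$

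## 3. Statistical Query Learning Model

A statistical query is a function $\psi:X_n\times\{-1,1\}\to[-1,1]$. For a target $f$ and a tolerance $\tau$, the oracle may return any number within $\tau$ of $\mathbb E[\psi(x,f(x))]$. Every query has the form $\psi_0(x)+b\,\psi_1(x)$ with $|\psi_1|\le1$, where $b$ is the label. Since the distribution is known, an unbounded learner needs only the *correlational* queries $\langle\psi_1,f\rangle$ (Bshouty and Feldman, 2002). The error of a Boolean hypothesis $h$ is $\Pr[h\ne f]=(1-\langle h,f\rangle)/2$.

We use the query complexity of Feldman and Kanade (2012), with one parameter for both the number of queries and their tolerance.

**Definition 2 (Query Complexity)** *$Q(C_n,\epsilon)$ is the least integer $q$ for which some deterministic, computationally unbounded algorithm makes at most $q$ queries of tolerance $1/q$ and outputs a hypothesis of error at most $\epsilon$, for every $f\in C_n$ and all valid answers.*

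When we bound running time, the learner may be randomized, and it must write down its queries and its hypothesis as circuits.

## 4. Lower Bounds

### 4.1. Projection-Closed Classes

A subexponential query bound in one dimension constrains the concepts in every dimension.

**Theorem 1** *Let $C$ be projection-closed and $\epsilon\in(0,1)$. Suppose that the integers $\ell,q$ satisfy*
$$\max\{Q(C_\ell,\epsilon),\,1/\epsilon\}\le q\le 2^{\ell/6}/3.$$
*Put $\eta=1/(216q^6)$ and $d=(\ell/\eta^2)^{1/\eta}$. Then $W^{>d}(f)\le7\epsilon$ for every $f\in C$.*

The proof finds a long range of degrees on which $f$ has little Fourier weight, and projects at a scale inside this range. The weight below the range collapses onto one variable. The weight above it is spread over exponentially many parities, where queries cannot find it.

**Corollary 2** *A projection-closed class $C$ is either uniformly noise stable, or satisfies $Q(C_n,\epsilon)>\lfloor 2^{n/6}/3\rfloor$ for some fixed $\epsilon>0$ and all sufficiently large $n$.*

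**Proof** If uniform noise stability fails for $\alpha$, apply Theorem 1 in the contrapositive with $\epsilon=\alpha/7$, $\ell=n$ and $q=\lfloor 2^{n/6}/3\rfloor$. ■

### 4.2. Symmetric Classes

Projections with injective $\pi$ permute variables, negate them, and add irrelevant ones. Closure under these alone does not help, because a concept can reveal the original names of its variables.

**Theorem 3** *There is a class $C$ of efficiently evaluatable concepts, closed under projections with injective $\pi$, such that $Q(C_n,\epsilon)\le\mathrm{poly}(n)$ for all $\epsilon$, but no polynomial-time SQ algorithm learns $C$ to error $0.01$ unless $\mathsf{RP}=\mathsf{NP}$.*

## 5. Computational Upper Bounds

**Theorem 4** *Let $c$ be a positive integer and let $B(\epsilon)\ge1/\epsilon$ be a computable integer-valued function. There are a function $F$ and a randomized SQ algorithm, both depending only on $c$ and $B$, with the following property. Let $C$ be any projection-closed class such that*
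$$Q(C_n,\epsilon)\le B(\epsilon)\,n^c\quad\text{for all } n \text{ and } \epsilon.$$
*Then the algorithm learns $C$ to error $\epsilon$, with probability at least $1-\delta$, in time $F(\epsilon)\,n^{O(c)}\log(2/\delta)$. Its queries have tolerance at least $1/(F(\epsilon)n^{O(c)})$. The constant in $O(c)$ is absolute.*

*If $B(\epsilon)=\mathrm{poly}(1/\epsilon)$, one can take $F(\epsilon)=2^{\mathrm{poly}(1/\epsilon)}$ by giving the algorithm advice that depends on $C$ and $\epsilon$ but not on $n$.*

### 5.1. Answering One Query on All Projections

Assume $n\ge2$. Fix a dimension $k$, a rational $\lambda\in(0,1/2]$, a number $\nu<1$ that is a power of $1/2$, and a positive even integer $D$ such that

$$(D/k)^{D/4}\le\lambda/2. \tag{2}$$

Put
$$t=1+\lceil (D/2)\log_2(1/\nu)\rceil,\qquad \beta=\lambda^{2t}/4.$$
Write $N=N_\nu$, and let $Pu$ be the part of $u$ of degree less than $D$.

Let $G(\phi,y)\in[-1,1]$ be any function of a projection $\phi:X_k\to X_n$ and a point $y\in X_k$. We regard $G(\phi,\cdot)$ as the query asked about $f\circ\phi$. Define
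$$(Mu)(\phi)=\mathbb E_y\big[G(\phi,y)\,u(\phi(y))\big].$$
Then $Mf$ lists the exact answers for all projections. With $\phi$ random, Jensen's inequality gives $\|Mu\|\le\|u\|$.

The first lemma shows that any residual that noticeably affects the smoothed answers can be detected in degree less than $D$. It assumes nothing about the complexity of $G$.

**Lemma 5** *There is a random function $w:X_n\to[-1,1]$ such that every $r:X_n\to\mathbb R$ with $\|r\|\le1$ and $\|MNr\|^2>\lambda$ satisfies*
$$\mathbb E_w\|P(wr)\|^2\ge\beta.$$
*The value $w(x)$ is a product of $2t$ values of $G$. Drawing the seed of $w$, and computing the arguments of these values from the seed and $x$, take time $\tilde O(n)\cdot\mathrm{poly}(k,t)$.*

**Proof** Let $K=M^*M$. We first construct a random signed restriction $\Lambda$ and a random weight $w$ such that

$$Ku(x)=\mathbb E\big[w(x)\,u(\Lambda(x))\big]\quad\text{for all } u \text{ and } x. \tag{3}$$

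The seed is drawn independently of $x$, as follows. Choose $y,y'\in X_k$ independently and uniformly, and put $z=y\odot y'$ and $\rho=\frac1k\sum_jz_j$. Then, independently for each $i\in[n]$:

1. With probability $|\rho|$, make $i$ live and set $\Lambda(x)_i=\mathrm{sign}(\rho)x_i$. Otherwise set $\Lambda(x)_i$ to a uniform constant.
2. For each $b\in\{-1,1\}$, choose $j_i^b$ uniformly from $\{j:z_j=b\}$. If this set is empty, then $\rho=-b$ and $j_i^b$ is never used.

Given $x$, put $b_i=x_i\Lambda(x)_i$, $\pi(i)=j_i^{b_i}$ and $\sigma_i=x_iy_{\pi(i)}$. The resulting projection satisfies $\phi(y)=x$ and $\phi(y')=\Lambda(x)$. Define $w(x)=G(\phi,y)G(\phi,y')$.

Conditioned on $x,y,y'$, the $b_i$ are independent and equal $1$ with probability $(1+\rho)/2$. This is the fraction of ones in $z$, so $\pi$ is uniform. If $x$ is also uniform, then $\phi,y,y'$ are independent and uniform. Hence, for every function $v$,
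$$\mathbb E\big[v(x)\,w(x)\,u(\Lambda(x))\big]=\langle Mv,Mu\rangle=\langle v,Ku\rangle,$$
which proves (3).

The operator $N$ also has the form (3), with weight $1$ and each coordinate live with probability $1-\nu$. Such representations compose: independent pairs $(w_1,\Lambda_1)$ and $(w_2,\Lambda_2)$ give the weight $w_1\cdot(w_2\circ\Lambda_1)$ and the restriction $\Lambda_2\circ\Lambda_1$. Let $L=NKN$ and $u=Nr$. Since $L^tr=(NKN)^{t-1}NKu$, we obtain
$$L^tr(x)=\mathbb E\big[w(x)\,u(\Lambda(x))\big],$$
where $(w,\Lambda)$ now denotes the composite pair. This $w$ is the function in the statement. It does not depend on $r$.

Let $\rho_1,\dots,\rho_t$ be the values of $\rho$ in the $t$ copies of $K$. Given these values, each coordinate is live in $\Lambda$ independently, with probability at most $\prod_j|\rho_j|$. Given also the live sets of all the steps, the constants of $\Lambda$ are independent and uniform. Khintchine's inequality gives $\mathbb E[\rho^D]\le(D/k)^{D/2}$, which is at most $(\lambda/2)^2$ by (2). A set $T$ therefore contains at least $D$ live coordinates with probability at most $\binom{|T|}{D}(\lambda/2)^{2t}$. By (1),

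$$\mathbb E\|u\circ\Lambda-P(u\circ\Lambda)\|^2\le(\lambda/2)^{2t}\sum_T\binom{|T|}{D}(1-\nu)^{2|T|}\,\hat r(T)^2\le(\lambda/2)^{2t}\nu^{-D}\le\beta. \tag{4}$$

The second inequality uses $\binom mD\nu^D(1-\nu)^{m-D}\le1$, and the third uses the choice of $t$. Equation (1) also gives $\mathbb E\|u\circ\Lambda\|^2=\|u\|^2\le1$.

The operator $L$ is positive semidefinite, and $\langle r,Lr\rangle=\|MNr\|^2>\lambda$. As $\|r\|\le1$, Jensen's inequality over the eigenvalues of $L$ gives $\langle r,L^tr\rangle\ge\lambda^t$. Split $u\circ\Lambda$ into its low-degree and high-degree parts. By Cauchy–Schwarz, (4) and $\|wr\|\le1$,
$$2\sqrt\beta=\lambda^t\le\mathbb E\langle wr,\,u\circ\Lambda\rangle\le\big(\mathbb E\|P(wr)\|^2\big)^{1/2}+\sqrt\beta.$$
The lemma follows. ■

**Lemma 6** *Suppose the target $f$ satisfies $\|f-Nf\|^2\le\lambda$. Let $G$ be given by a circuit of size $s$, and let its values have a common denominator of at most $1/\lambda$. Then a randomized SQ algorithm outputs a circuit $A$, taking projections as inputs, such that*
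$$\mathbb E\|A-Mf\|^2\le16\lambda.$$
*For some $R=(k/\beta)^{O(1)}$, the size of $A$ is at most $R(s+n^{D+1})$, the tolerance is at least $1/(Rn^D)$, and the running time is $(Rsn^D)^{O(1)}$.*

**Proof** Let $J=\lceil1/(\beta\lambda)\rceil$. We construct functions $g_0=0,g_1,\dots,g_J$, with residuals $r_j=f-g_j$. In step $j$, draw a fresh $w_j$ from Lemma 5 and let $p_j^*=P(w_jr_j)$. Use statistical queries, described below, to find a polynomial $p_j$ of degree less than $D$ with $\|p_j-p_j^*\|^2\le1/J$. Set $g_{j+1}=g_j+w_jp_j$.

Since $|w_j|\le1$,
$$\|r_{j+1}\|^2\le\|r_j\|^2-2\langle p_j^*,p_j\rangle+\|p_j\|^2\le\|r_j\|^2-\|p_j^*\|^2+1/J.$$
Thus, in every run, $\|r_j\|^2\le2$ for all $j$ and $\sum_{j<J}\|p_j^*\|^2\le2$.

In particular, $\|p_j\|\le3$. There are at most $n^D$ monomials of degree less than $D$, so inductively $|g_j|\le3Jn^{D/2}$ everywhere. For each $|S|<D$ we may therefore ask the query
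$$(x,b)\mapsto\frac{w_j(x)\,(b-g_j(x))\,\chi_S(x)}{1+3Jn^{D/2}}.$$
Tolerance $1/(8J^{3/2}n^D)$ determines each coefficient of $p_j^*$ to within $\frac12(Jn^D)^{-1/2}$. Rounding to the same precision yields the required $p_j$.

Call an index $j<J$ *bad* if $\|MNr_j\|^2>2\lambda$. This is determined before $w_j$ is drawn. For a bad index, Lemma 5 applied to $r_j/\sqrt2$ shows that the conditional expectation of $\|p_j^*\|^2$ is at least $2\beta$. Hence the expected number of bad indices is at most $1/\beta$. Let $g=g_j$ for a uniformly random $j<J$. Then
$$\mathbb E\|MN(f-g)\|^2\le2\lambda+\frac{2}{\beta J}\le4\lambda,\qquad \|g\|^2\le(1+\sqrt2)^2<6.$$

Finally, draw $m=\lceil6/\lambda\rceil$ independent pairs $(y^i,e^i)$, where $y^i\in X_k$ is uniform and $e^i$ is the noise vector of $N$. Hard-wire them into
$$A(\phi)=\frac1m\sum_{i=1}^mG(\phi,y^i)\,g\big(\phi(y^i)\odot e^i\big).$$
For each $\phi$ this is an unbiased estimate of $MNg(\phi)$. Its variance, averaged over $\phi$, is at most $\|g\|^2/m\le\lambda$. Now write
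$$A-Mf=(A-MNg)-MN(f-g)-M(f-Nf).$$
The triangle inequality gives $(\mathbb E\|A-Mf\|^2)^{1/2}\le\sqrt\lambda+2\sqrt\lambda+\sqrt\lambda$, as required.

The circuit $A$ calls $G$ at most $m(2tJ+1)$ times and evaluates at most $mJ$ polynomials of degree less than $D$. The algorithm makes at most $Jn^D$ queries. This gives the stated bounds. ■

### 5.2. Simulating the Unbounded Learner

**Proof** [of Theorem 4] It suffices to reach error $5\epsilon$ for rational $\epsilon\in(0,1)$. Set
$$D=12c+4,\qquad k=128\,B(\epsilon)^4D^{3c+1},\qquad q=B(\epsilon)k^c,\qquad\lambda=\frac{\epsilon}{64q^3}.$$
Then $(D/k)^{D/4}=1/(128B(\epsilon)q^3)\le\lambda/2$, so (2) holds.

To choose $\nu$, let $\epsilon'=\lambda/8$, and take the least positive $\ell$ with $B(\epsilon')\ell^c\le2^{\ell/6}/3$. Theorem 1 gives an explicit $d$ such that $W^{>d}(f)\le7\epsilon'$ for all $f\in C$. Let $\nu$ be the largest power of $1/2$ not exceeding $\epsilon'/d$. Then
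$$\|f-Nf\|^2\le(\nu d)^2+7\epsilon'\le\lambda.$$
None of these parameters depends on $n$.

*The small learner.* A *strategy* is a tree of depth $q$ of the following form. Each internal node $v$ carries a query $\psi_v:X_k\to[-1,1]$ whose values are multiples of $1/(4q)$. Its children are indexed by the multiples of $1/(4q)$ in $[-1,1]$, and an answer leads to the child with the nearest index. Each leaf $v$ carries a Boolean function $h_v$ on $X_k$. A strategy can be written with $2^{O(k+q\log q)}$ bits.

Call a strategy *correct* if, for every target in $C_k$, answers accurate to $1/(2q)$ always lead to a leaf of error at most $\epsilon$. A correct strategy exists because $Q(C_k,\epsilon)\le q$. Indeed, round the queries of an optimal learner and the answers it receives. Each rounding costs at most $1/(8q)$, so the learner still receives valid answers. Suppose for now that we are given a correct strategy.

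*The simulation.* We construct circuits $v_0,\dots,v_q$, where $v_j$ maps a projection to a node at depth $j$. The circuit $v_0$ outputs the root. Given $v_j$, put
$$G_j(\phi,y)=\psi_{v_j(\phi)}(y).$$
Apply Lemma 6 to $G_j$ to obtain $A_j$. Let $v_{j+1}(\phi)$ be the child of $v_j(\phi)$ selected by the answer $A_j(\phi)$.

For this choice of $G$, we have $Mf(\phi)=\langle\psi_{v_j(\phi)},f\circ\phi\rangle$. By Markov's inequality, $A_j(\phi)$ differs from this value by more than $1/(2q)$ with probability at most $64q^2\lambda$, over the run and a random $\phi$. Hence all $q$ answers are accurate except with probability $64q^3\lambda=\epsilon$. Since $f\circ\phi\in C_k$, correctness gives

$$\Pr_{\text{run},\,\phi,\,y}\big[h_{v_q(\phi)}(y)\ne f(\phi(y))\big]\le2\epsilon. \tag{5}$$

*The hypothesis.* Choose $\pi:[n]\to[k]$ and $y\in X_k$ uniformly. For $x\in X_n$, let $\phi_x$ be the projection with map $\pi$ and signs $\sigma_i=x_iy_{\pi(i)}$. Output
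$$h(x)=h_{v_q(\phi_x)}(y).$$
We have $\phi_x(y)=x$, and for uniform $x$ the pair $(\phi_x,y)$ is uniform. By (5), the expected error of $h$ is at most $2\epsilon$. So $h$ has error at most $4\epsilon$ with probability at least $1/2$.

Repeat the construction $\lceil\log_2(2/\delta)\rceil$ times, estimate each error to within $\epsilon/2$ by one query, and keep the best hypothesis. With probability at least $1-\delta$, its error is at most $5\epsilon$.

*The running time.* Let $s_j$ be the size of a circuit that computes $v_j$ and evaluates the function stored at that node. Lemma 6 gives
$$s_{j+1}\le(R+1)(s_j+n^{D+1})+2^{O(k+q\log q)}.$$
Therefore $s_j\le R^{O(q)}\,2^{O(k+q\log q)}\,n^{D+1}$ for all $j\le q$. The time and the inverse tolerance of one simulation are thus at most $F(\epsilon)n^{O(D)}=F(\epsilon)n^{O(c)}$.

If $B(\epsilon)=\mathrm{poly}(1/\epsilon)$, then $k$, $q$, $1/\lambda$, $\log d$, $t$ and $\log R$ are all polynomial in $1/\epsilon$. With a correct strategy as advice, this gives $F(\epsilon)=2^{\mathrm{poly}(1/\epsilon)}$.

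Without advice, run the construction on every strategy and keep the best of all the resulting hypotheses. The number of strategies is independent of $n$, and the resource bounds hold whether or not a strategy is correct. This algorithm uses only $c$ and $B$. ■

**Remark 7** The label-independent part of each query can be estimated by sampling uniform points, so correlational queries suffice. By the simulation of Kearns (1998), the bound $F(\epsilon)n^{O(c)}$ also holds for learning from uniform examples, even with random classification noise of any fixed rate below $1/2$.

**Remark 8** Suppose a class has a size parameter $s$, the concepts of size at most $s$ form a projection-closed class, and their query complexity is $B(s,\epsilon)n^c$. Then Theorem 4 gives time $F(s,\epsilon)n^{O(c)}$. For these classes, fixed-parameter query complexity and fixed-parameter running time are therefore equivalent. We do not obtain polynomial dependence on $s$ or $1/\epsilon$. Whether a computational barrier can occur in those parameters remains open.

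## Appendix A. Omitted Proofs

### A.1. Projection-Closed Classes

**Proof** [of Theorem 1] Fix $f\in C_n$ and let $\Delta=\ell/\eta^2$. The intervals $(\Delta^i,\Delta^{i+1}]$ for $0\le i<1/\eta$ are disjoint. Hence one of them, say $(a,\Delta a]$, satisfies
$$\sum_{a<|T|\le\Delta a}\hat f(T)^2\le\eta.$$
Note that $\Delta a\le d$.

Put $\theta=\eta/(\ell a)$ and draw a projection $\phi:X_\ell\to X_n$ as follows. The signs are uniform. Independently for each $i$, the index $\pi(i)$ takes each value in $[\ell-1]$ with probability $\theta$, and equals $\ell$ otherwise. Let
$$g=f\circ\phi\in C_\ell,\qquad\mu=\mathbb E[g\mid y_\ell],\qquad g'=g-\mu.$$

For $T\subseteq[n]$, let $\mathrm{odd}(T)$ be the set of indices that $\pi$ takes an odd number of times on $T$, and let $o(T)=\mathrm{odd}(T)\setminus\{\ell\}$. If $|T|\le a$, then $\Pr[o(T)\ne\emptyset]\le\ell\theta a=\eta$.

Now suppose $|T|>\Delta a$. For every nonempty $Z\subseteq[\ell-1]$,
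$$0\le\mathbb E\big[(-1)^{|o(T)\cap Z|}\big]=(1-2\theta|Z|)^{|T|}\le e^{-2/\eta}\le\eta.$$
By Fourier inversion, $o(T)$ takes each value with probability at most $2^{1-\ell}+\eta$. This is at most $2\eta$, because $2^\ell\ge729q^6$.

We have $\hat g(S)=\sum_{T:\,\mathrm{odd}(T)=S}\hat f(T)\chi_T(\sigma)$. Averaging over $\sigma$ shows that $\mathbb E[\hat g(S)\hat g(S')]=0$ for $S\ne S'$, and that
$$\mathbb E[\hat g(S)^2]=\sum_T\hat f(T)^2\,\Pr[\mathrm{odd}(T)=S].$$
The function $g'$ consists of the terms with $S\not\subseteq\{\ell\}$. For such $S$, the sets $T$ with $a<|T|\le\Delta a$ contribute at most $\eta$ to this sum, and all other sets together contribute at most $2\eta$. Consequently, for every fixed $\psi:X_\ell\to[-1,1]$,

$$\mathbb E\langle\psi,g'\rangle^2\le3\eta. \tag{6}$$

The same formula gives

$$\mathbb E\|g'\|^2=\sum_T\hat f(T)^2\,\Pr[o(T)\ne\emptyset]\ge(1-2\eta)\,W^{>d}(f). \tag{7}$$

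Take a learner for $C_\ell$ that makes at most $q$ correlational queries of tolerance $1/q$, viewed as a decision tree. There are $(2q+1)^2$ functions $\tilde\mu$ of $y_\ell$ whose values are multiples of $1/q$ in $[-1,1]$. For each of them, run the learner and answer every query $\psi$ by $\langle\psi,\tilde\mu\rangle$. Let $\Psi$ be the set of all queries and hypotheses in these runs. It does not depend on $\phi$, and $|\Psi|\le(2q+1)^2(q+1)\le18q^3$.

By (6), Markov's inequality and a union bound, all $\psi\in\Psi$ satisfy $|\langle\psi,g'\rangle|\le1/(2q)$, except with probability at most $216q^5\eta=1/q\le\epsilon$. Suppose they all do. Choose $\tilde\mu$ within $1/(2q)$ of $\mu$ at every point. The answers in the run for $\tilde\mu$ are then valid for the target $g$, so its hypothesis $h\in\Psi$ has $\langle h,g\rangle\ge1-2\epsilon$. Therefore
$$\|\mu\|\ge\langle h,\mu\rangle\ge1-2\epsilon-\frac1{2q}\ge1-\frac52\epsilon,\qquad\|g'\|^2=1-\|\mu\|^2\le5\epsilon.$$
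Since $\|g'\|\le1$ always, $\mathbb E\|g'\|^2\le6\epsilon$. Together with (7), this gives $W^{>d}(f)\le6\epsilon/(1-2\eta)\le7\epsilon$. ■

### A.2. Symmetric Classes

**Proof** [of Theorem 3] Feldman and Kanade (2012, Theorems 2 and 3 and their proofs) give a class $C'$ of efficiently evaluatable concepts with two properties. It is exactly learnable from polynomially many queries of inverse-polynomial tolerance. A polynomial-time SQ algorithm that learns it to error $0.1$ implies $\mathsf{RP}=\mathsf{NP}$.

Let $f(x)\in C'$ have $m$ variables. Add a selector $b$, two variables $s_1,s_2$, and two blocks of $\ell$ address variables. Name all $m'=m+2\ell+3$ variables $z_1,\dots,z_{m'}$. Choose the least positive $\ell$ with $m'(m'+1)\le2^\ell$, so that $2^\ell=O(m^2)$.

Define $f^*$ by a tree that reads $b$ and then the address block selected by $b$. Pair leaves on the same side that have opposite addresses. There are $2^\ell$ pairs, each of probability $2^{-\ell}$, with $2^{\ell-1}$ on each side. For each $i$, label exactly $i$ pairs by $z_i$, on a side where $z_i$ is not an address variable. This uses at most $2^{\ell-1}$ pairs in total, so it can be done by a fixed greedy rule. Label all remaining pairs by $s_1s_2f(x)$. The value of $f^*$ is the value of the label reached. Thus
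$$f^*=f_0+\mathbf 1_E\,s_1s_2f(x),$$
where $f_0$ and the event $E$ depend only on $m$, and $\Pr[E]\ge1/2$. Let $C$ consist of all projections of the functions $f^*$ with injective $\pi$. This class has the stated closure property.

We claim that $\langle f^*,z_i\rangle=i2^{-\ell}$. Each pair labeled $z_i$ contributes $2^{-\ell}$. On a pair labeled $z_j$ with $j\ne i$, the product $z_iz_j$ has mean zero. Indeed, if $z_j\ne b$ then $z_j$ is unread, and if $z_j=b$ then $z_i$ is either unread or takes opposite values at the two leaves. The pairs in $E$ contribute zero because at least one of $s_1,s_2$ differs from $z_i$.

For a target in $C_n$, the $n$ degree-one coefficients, estimated with tolerance $\Theta(n^{-2})$, therefore reveal the relevant variables, their names and their signs. They also reveal $m$, since $m'$ increases strictly with $m$. We can then run the exact learner for $C'$, using
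$$\langle\mathbf 1_Es_1s_2\,\psi(x),\,f^*\rangle=\Pr[E]\,\langle\psi,f\rangle.$$
So $C$ has polynomial query complexity.

Conversely, an SQ oracle for $f$ efficiently simulates one for $f^*$. Fixing the added variables turns a query about $f^*$ into a query about $f$. Averaging the answers over polynomially many random fixings gives a valid answer with high probability. If a hypothesis $h$ has error at most $0.01$ on $f^*$, fix the added variables at random subject to $E$. The function $x\mapsto s_1s_2h$ has expected error at most $0.02$ on $f$, and hence error at most $0.1$ with probability at least $4/5$. Repetition and testing turn a polynomial-time learner for $C$ into one for $C'$, so $\mathsf{RP}=\mathsf{NP}$. ■
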